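# Penalties for maximal cliques of non-uniform hypergraphs, and an exact Turán density

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Peng and Yao associated a polynomial program with every $\{s,r\}$-hypergraph and left open whether its solutions correspond to cliques when $2\le s<r$. We study how large the penalty on missing $r$-sets must be for hypergraphs of clique number at most $t$. The other coefficients are fixed, the power sum of degree $s$ is present, and the penalty on missing $s$-sets exceeds an explicit constant. For global solutions the required order is $t^{r-s}$. For local solutions, block designs force a polynomially larger penalty. We determine its order when $s\ge3$ or $r=3$; for $\{2,3\}$-hypergraphs it is $t^3/\ln t$. In the remaining cases we determine it within a factor $O(\ln t)$. We also use the program to prove that the complete $\{2,4\}$-hypergraph on five vertices has Turán density $459/256$.

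**Keywords** Hypergraph · Maximal clique · Polynomial optimization · Block design · Turán density

## 1 Introduction and main results

Fix integers $2\le s<r$. An *$\{s,r\}$-hypergraph* $H$ on $[n]$ consists of a family $H^s$ of $s$-sets and a family $H^r$ of $r$-sets. For $k\in\{s,r\}$, the $k$-sets outside $H^k$ are called *missing*, and they form the family $\overline H^k$. A *clique* is a vertex set containing no missing set, and $\omega(H)$ is the largest order of a clique. An *$r$-graph* has edges of size $r$ only. It is *linear* if any two edges share at most one vertex. A vertex set is *independent* if it contains no edge.

Let $S=\{\vec x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i=1\}$. The *support* of $\vec x$ is $\sigma(\vec x)=\{i:x_i>0\}$. The *characteristic vector* of a nonempty set $U$ equals $1/|U|$ on $U$ and $0$ elsewhere. We write
$$x_e=\prod_{i\in e}x_i,\qquad x(e)=\sum_{i\in e}x_i,\qquad \lambda(F,\vec x)=\sum_{e\in F}x_e .$$

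Motzkin and Straus (1965) expressed the clique number of a graph through a quadratic program on $S$. Their theorem has the following extension.

**Theorem 1.1** (Rota Bulò and Pelillo (2009)) *Let $H$ be an $r$-graph with $r\ge3$, and let $\beta\ge r(r-1)$. The local (global) minimizers of $\beta\lambda(\overline H,\vec x)+\sum_ix_i^r$ on $S$ are exactly the characteristic vectors of the maximal (maximum) cliques of $H$.*

Chang, Peng and Yao (2016) proposed the non-uniform version
$$\text{minimize }\ p_H(\vec x)=\alpha\lambda(\overline H^s,\vec x)+\beta\lambda(\overline H^r,\vec x)+\gamma\sum_ix_i^s+\tau\sum_ix_i^r\quad\text{subject to }\vec x\in S.\tag{1}$$
Their main theorem concerns edge sizes $1$ and $r$, where the first power sum is constant on $S$. For $s\ge2$ they showed that a large constant $\alpha$ keeps missing $s$-sets out of the support of a solution, and they left the corresponding statement for $r$-sets open. Chen and Peng (2018) connected related programs with maximum cliques and derived upper bounds on Turán densities. We know of no published estimate of how $\beta$ must grow with the clique number.

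Except in Theorem 1.4, we assume that
$$\beta>0,\qquad\gamma>0,\qquad\tau\ge0,\qquad \alpha>M:=\gamma s(s-1)+\tau r(r-1).\tag{2}$$
A short argument settles the question for global solutions. In particular, no constant $\beta$ works for all hypergraphs.

**Theorem 1.2** *Assume (2), and let $t\ge r$ be an integer.*

(a) *If $\beta\le\gamma t^{r-s}$, there is an $\{s,r\}$-hypergraph $H$ with $\omega(H)=t$ for which no global solution of (1) is supported on a clique.*

(b) *If $\beta>2^rMt^{r-s}$ and $\omega(H)\le t$, the global solutions of (1) are exactly the characteristic vectors of the maximum cliques of $H$.*

Our main result is that local solutions require a much larger penalty. Put
$$N_t=\Big(\frac{t^{r-1}}{\ln t}\Big)^{1/(r-2)},\qquad \rho(t)=\Big(t\,N_t^{1/(s-1)}\Big)^{r-s}.$$

**Theorem 1.3** *Assume (2). There are constants $c,C,t_0>0$, depending only on $s,r,\gamma,\tau$, such that the following hold for every integer $t\ge t_0$.*

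(a) *There is an $\{s,r\}$-hypergraph $H$ with $\omega(H)=t$ such that, for every $\beta\le c\rho(t)$, program (1) has a strict local solution whose support is not a clique.*

(b) *Let $s\ge3$ or $r=3$. If $\beta\ge C\rho(t)$ and $\omega(H)\le t$, the local solutions of (1) are exactly the characteristic vectors of the maximal cliques of $H$.*

(c) *Let $s=2$ and $r\ge4$. The conclusion of (b) holds if $\beta\ge C\rho(t)\ln t=Ct^{2r-3}$ and $\omega(H)\le t$.*

For example, the required order is $t^3/\ln t$ for $\{2,3\}$-hypergraphs and $t^{7/4}/(\ln t)^{1/4}$ for $\{3,4\}$-hypergraphs. In both cases order $t$ is enough for global solutions. None of these bounds depends on the number of vertices.

The application of Chang, Peng and Yao was to Turán densities. Following Johnston and Lu (2014), let
$$h_n(H)=|H^s|\Big/\binom ns+|H^r|\Big/\binom nr .$$
The Turán density $\pi([t]^{\{s,r\}})$ of the complete $\{s,r\}$-hypergraph of order $t$ is the limit, as $n\to\infty$, of the maximum of $h_n(H)$ subject to $\omega(H)<t$. Program (1) can give an exact density even when its solutions are not cliques.

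**Theorem 1.4** *Every $\{2,4\}$-hypergraph $H$ on $n\ge4$ vertices with $\omega(H)\le4$ satisfies $h_n(H)\le\frac{459}{256}+\frac1n$. Moreover,*
$$\pi\big([5]^{\{2,4\}}\big)=\frac{459}{256}.$$

The extremal construction again comes from a design, namely the fourteen affine planes of $\mathbb F_2^3$.

## 2 Proofs of the main results

Let $w(u)=\gamma u^s+\tau u^r$. This function is strictly convex on $[0,1]$, and for $0<u\le1$,
$$2w(u)\le uw'(u)\le Mu^s,\qquad \gamma u^{s-2}\le w''(u)\le Mu^{s-2}.\tag{3}$$
For $i\ne j$ and $k\in\{s,r\}$, let $L^k_{ij}$ be the sum of $x_{e\setminus\{i,j\}}$ over all $e\in\overline H^k$ containing $i$ and $j$. Then
$$\partial_{ii}p_H=w''(x_i),\qquad \partial_{ij}p_H=\alpha L^s_{ij}+\beta L^r_{ij}.$$
We use the standard optimality conditions.

**Lemma 2.1** (Luenberger (1984)) *If $\vec x$ is a local solution of (1), there is a number $\theta$ such that $\partial_ip_H(\vec x)=\theta$ for $i\in\sigma(\vec x)$ and $\partial_ip_H(\vec x)\ge\theta$ otherwise. Conversely, if these conditions hold with strict inequality outside $\sigma(\vec x)$, and the Hessian restricted to $\sigma(\vec x)$ is positive definite, then $\vec x$ is a strict local solution.*

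The next lemma uses the two-vertex perturbation of Rota Bulò and Pelillo. Its assertion about $s$-sets is essentially Lemma 2.9 of Chang, Peng and Yao.

**Lemma 2.2** *Assume (2), let $\vec x$ be a local solution, and put $\xi=(M/\beta)^{1/(r-s)}$. Then $\sigma(\vec x)$ contains no missing $s$-set, and every missing $r$-set in $\sigma(\vec x)$ has two vertices of weight at most $\xi$. For distinct $i,j\in\sigma(\vec x)$,*
$$L^r_{ij}\le\xi^{r-s}\max(x_i,x_j)^{s-2}.\tag{4}$$

*Proof* The second derivative of $p_H$ in the direction that moves weight from $i$ to $j$ is nonnegative. Hence
$$\alpha L^s_{ij}+\beta L^r_{ij}\le\tfrac12\big(w''(x_i)+w''(x_j)\big)\le M\max(x_i,x_j)^{s-2},$$
which gives (4). If $x_i\le x_j$ are the two smallest weights in a missing $k$-set in $\sigma(\vec x)$, then $L_{ij}^k\ge x_j^{k-2}$. For $k=s$ this contradicts $\alpha>M$. For $k=r$ it gives $x_j\le\xi$. □

### 2.1 Proof of Theorem 1.2

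Write $\omega=\omega(H)$. By strict convexity, a vector supported on a clique has value at least
$$\omega w(1/\omega)=\gamma\omega^{1-s}+\tau\omega^{1-r},$$
with equality exactly for the characteristic vectors of maximum cliques.

(a) Let $H$ have $t+1$ vertices and just one missing set, of size $r$. Then $\omega=t$. Since
$$\beta(t+1)^{-r}\le\gamma(t+1)^{-s}<\gamma\big(t^{1-s}-(t+1)^{1-s}\big),$$
the uniform vector has value less than $tw(1/t)$.

(b) Let $\vec x$ be a global solution. Put
$$z=1/\omega,\qquad \Delta=zw'(z)-w(z),\qquad \varphi(u)=\frac{w'(z)u-w(u)}{\Delta}.$$
By (3), $zw'(z)/2\le\Delta\le Mz^s$. Together with convexity, this gives $\varphi(u)\le\min(1,2\omega u)$.

Select each vertex $i$ independently with probability $\max(\varphi(x_i),0)$, and delete one vertex from every selected missing $r$-set. Only vertices of $\sigma(\vec x)$ are selected, so by Lemma 2.2 a clique remains. Taking expectations,
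$$\omega\ge\sum_i\varphi(x_i)-(2\omega)^r\lambda(\overline H^r,\vec x).$$
Multiplying by $\Delta$ and rearranging, we obtain
$$p_H(\vec x)\ge\omega w(1/\omega)+\big(\beta-2^rM\omega^{r-s}\big)\lambda(\overline H^r,\vec x).$$
As $\vec x$ is a global solution, $\lambda(\overline H^r,\vec x)=0$. So $\sigma(\vec x)$ is a clique, and the opening observation finishes the proof. □

### 2.2 Proof of Theorem 1.3(a)

We need an $r$-graph with small independence number in which all pairs have the same degree. Equal pair degrees will keep the Hessian positive definite. Designs of this kind are due to Phelps and Rödl (1986) and Grable, Phelps and Rödl (1995). We include a proof for the orders we need, by the familiar method of filling the lines of a plane at random.

**Lemma 2.3** *For each $r\ge3$ there is $K$ such that, for every sufficiently large prime $q$, some $r$-graph $G$ on $q^2$ vertices has the following properties. Every pair lies in exactly $\mu$ edges, where $1\le\mu\le r^2$, and every independent set has size at most $K(q^{2r-4}\ln q)^{1/(r-1)}$.*

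*Proof* Let $\mathcal A$ be the family of $r$-subsets of $\mathbb F_q$ that are arithmetic progressions. The affine group is doubly transitive, so all pairs lie in the same number $\mu$ of members, and $1\le\mu\le r^2$. On each line of the affine plane $\mathbb F_q^2$, independently place a copy of $\mathcal A$ by a uniformly random bijection. In the union $G$, every pair lies in $\mu$ edges.

Put $k=\lceil K(q^{2r-4}\ln q)^{1/(r-1)}\rceil$ and $h=\lfloor k/(2q)\rfloor$. For fixed $K$ and $q\to\infty$, we have $h\to\infty$ and $(h/q)^{r-1}=O(q^{-2}\ln q)$.

Fix a $k$-set $U$. Counting points and pairs on the $q^2+q$ lines gives
$$\sum_\ell\big(|U\cap\ell|-k/q\big)^2=kq-k^2/q\le kq .$$
Thus at most $4q^3/k=o(q^2)$ lines have fewer than $h$ points of $U$.

Consider any other line. Fix $h$ points of $U$ on it, and let $X$ count the edges inside these points. Then $\mathbb EX=|\mathcal A|\binom hr/\binom qr$. A member of $\mathcal A$ is disjoint from $O(q^2)$ members, meets $O(q)$ members in one point, and meets $O(1)$ members in more points. Conditional on one member being placed inside the $h$ points, the expected number of others placed there is therefore
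$$O\big(q^2(h/q)^r+q(h/q)^{r-1}+h/q\big)=o(1).$$
Hence $\mathbb EX^2\le2\,\mathbb EX$, and
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge c_1q^2(k/q^2)^r,$$
where $c_1>0$ depends only on $r$.

There are at least $q^2/2$ such lines. So $U$ is independent with probability at most
$$\exp\big(-\tfrac12c_1k^rq^{4-2r}\big)\le q^{-c_1K^{r-1}k/2}.$$
There are fewer than $q^{2k}$ sets $U$, so it suffices to choose $K$ with $c_1K^{r-1}\ge4$. □

*Proof of Theorem 1.3(a)* Fix a small $\varepsilon=\varepsilon(r)\in(0,1)$. By Bertrand's postulate, choose a prime $q$ between $\frac12\varepsilon\sqrt{N_t}$ and $\varepsilon\sqrt{N_t}$. Then $q\le t$. Lemma 2.3 gives an $r$-graph $G$ on $N=q^2\ge\varepsilon^2N_t/4$ vertices whose independence number $k$ satisfies
$$k\le K\varepsilon^{(2r-4)/(r-1)}t\le t/2.$$
Add $m=t-k$ new vertices, and let $H$ be the hypergraph whose missing sets are exactly the edges of $G$. Then $\omega(H)=t$.

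Give weight $a$ to each vertex of $G$ and weight $b=(1-Na)/m$ to each new vertex. All first partial derivatives are equal precisely when
$$w'(a)+\beta\mu\frac{N-1}{r-1}a^{r-1}=w'(b).\tag{5}$$
The left side is smaller than the right at $a=0$ and larger at $a=1/N$. So (5) has a solution with $a,b>0$.

At this point the Hessian has two diagonal blocks,
$$w''(b)I\qquad\text{and}\qquad\big(w''(a)-\beta\mu a^{r-2}\big)I+\beta\mu a^{r-2}J,$$
where $J$ is the all-ones matrix. By (3), it is positive definite if $\beta\mu a^{r-s}<\gamma$.

Suppose instead that $\beta\mu a^{r-s}\ge\gamma$. Since $b\le2/t$, (3) and (5) give
$$\gamma\frac{N-1}{r-1}a^{s-1}\le M(2/t)^{s-1}.$$
Thus $a=O\big(t^{-1}N_t^{-1/(s-1)}\big)$, and
$$\beta\ge\frac{\gamma}{\mu a^{r-s}}\ge c'\rho(t)$$
for some $c'=c'(s,r,\gamma,\tau)>0$.

Take $c=c'/2$. For every $\beta\le c\rho(t)$ the Hessian is then positive definite, and our vector is a strict local solution by Lemma 2.1. Its support contains every edge of $G$. □

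### 2.3 Proofs of Theorem 1.3(b) and (c)

We show that a single missing set in the support of a local solution forces a large set of light vertices, and that these vertices contain a clique of order greater than $t$. The following form of the Duke–Lefmann–Rödl theorem is the uniform case of Theorem 6 of Lee and Lefmann (2016).

**Lemma 2.4** (Duke, Lefmann and Rödl (1995)) *For $r\ge3$ there is $c_r>0$ such that every linear $r$-graph on $n$ vertices with average degree at most $D^{r-1}$, where $D\ge2$, has an independent set of size at least $c_rn(\ln D)^{1/(r-1)}/D$.*

We derive a weighted version by the usual method of sampling and deletion.

**Lemma 2.5** *Let $\eta>0$ be sufficiently small in terms of $r$. Let $F$ be an $r$-graph on $U$ with weights $0<y_i\le\eta$ such that $1\le y(U)\le2$ and*
$$\sum_{e\in F:\ i,j\in e}y_{e\setminus\{i,j\}}\le\eta^{r-s}\max(y_i,y_j)^{s-2}\qquad(i\ne j).\tag{6}$$
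*Then $F$ has an independent set of size at least $\frac14\eta^{-(r-2)/(r-1)}$. If $s\ge3$ or $r=3$, it has one of size at least $c_2\big(\eta^{2-r}\ln(1/\eta)\big)^{1/(r-1)}$, where $c_2>0$ depends only on $r$.*

*Proof* The right side of (6) is at most $\eta^{r-2}$, and $\sum_{i<j}y_iy_j\le2$. Hence $\sum_{e\in F}y_e\le2\eta^{r-2}$.

For a parameter $D$, put $Q=D\eta^{-(r-2)/(r-1)}$. Both choices of $D$ below satisfy $Q\eta=D\eta^{1/(r-1)}\le1$. Form a set $R$ by selecting each $i$ independently with probability $Qy_i$. Then $\mathbb E|R|\ge Q$, and the expected number of edges in $R$ is at most $2QD^{r-1}$. Taking $D=1/2$ and deleting one vertex from each edge proves the first assertion.

For the second, put $\kappa=1/(2r^2)$ and $D=\eta^{-\kappa/(2r)}$. If $s\ge3$, call an edge *light* when it has two vertices of weight at most $\eta^{1+\kappa}$. If $r=3$, call no edge light. By (6), the expected number of light edges in $R$ is at most
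$$2Q^r\eta^{r-2+\kappa}\le2Q\eta^{\kappa/2}.$$

Let $e$ be an edge that is not light, and let $A\subset e$ have size $k$, where $2\le k<r$. The $k-2$ heaviest vertices of $A$ have weight greater than $\eta^{1+\kappa}$; this is vacuous when $r=3$. Applying (6) to the other two vertices of $A$ gives
$$\sum_{f\in F:\ A\subset f}y_{f\setminus A}\le\eta^{r-2-(1+\kappa)(k-2)}\le\eta^{r-k-\kappa r}.$$
Call a pair $(e,f)$ of distinct edges *bad* if $e$ is not light and $|e\cap f|\ge2$. Summing over $e$ and $A=e\cap f$, the expected number of bad pairs in $R$ is at most
$$2QD^{r-1}\cdot2^r\cdot Q\eta\cdot\eta^{-\kappa r}=2^{r+1}QD^r\eta^{1/(r-1)-\kappa r}\le2^{r+1}Q\eta^{\kappa/2}.$$

By the inequalities of Chebyshev and Markov, for small $\eta$ some $R$ has at least $Q/2$ vertices, at most $8QD^{r-1}$ edges, and at most $Q/4$ light edges and bad pairs in total. Delete a vertex from each light edge and each bad pair. The remaining vertices induce a linear $r$-graph of order at least $Q/4$ and average degree at most $32rD^{r-1}$. Lemma 2.4, with $32rD$ in place of $D$, gives the result. □

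*Proofs of Theorem 1.3(b) and (c)* Let $N=N_t$ in case (b) and $N=t^{(r-1)/(r-2)}$ in case (c). In both cases $N\ge t$, and the hypothesis reads
$$\beta\ge C\,(t^{s-1}N)^{(r-s)/(s-1)}.\tag{7}$$
We take $C>2^rM$, so Theorem 1.2(b) applies.

Let $\vec x$ be a local solution, with $\theta$ as in Lemma 2.1 and $\xi$ as in Lemma 2.2. The polynomial $p_H$ has nonnegative coefficients and no constant term. Therefore
$$\theta=\sum_ix_i\partial_ip_H(\vec x)\ge p_H(\vec x)\ge\gamma t^{1-s}.\tag{8}$$

Suppose that $\sigma(\vec x)$ is not a clique. By Lemma 2.2, the set $W=\{i:0<x_i\le\xi\}$ is nonempty. Let $v$ be a vertex of least positive weight. Every missing set in $\sigma(\vec x)$ has size $r$ and contains a vertex of $W\setminus\{v\}$. Hence (3) and (4) give
$$\theta=\partial_vp_H(\vec x)\le w'(x_v)+\beta\sum_{j\in W\setminus\{v\}}x_jL^r_{vj}\le M\sum_{j\in W}x_j^{s-1}.$$

Put $y_i=Mx_i^{s-1}/\theta$, so that $y(W)\ge1$. By (7) and (8), every $i\in W$ satisfies
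$$y_i\le\frac{M\xi^{s-1}}\theta\le\eta:=\frac\varepsilon N,\qquad\text{where }\ \varepsilon=\frac M\gamma\Big(\frac MC\Big)^{(s-1)/(r-s)}.$$
We can make $\varepsilon$ as small as we wish by increasing $C$. Choose $U\subseteq W$ with $1\le y(U)\le2$, and let $F$ consist of the missing $r$-sets in $U$. By (4),
$$\sum_{e\in F:\ i,j\in e}y_{e\setminus\{i,j\}}\le(M/\theta)^{r-2}(L^r_{ij})^{s-1}\le\eta^{r-s}\max(y_i,y_j)^{s-2}.$$

So Lemma 2.5 applies. Use its second assertion in case (b), noting that $\ln(1/\eta)\ge\ln t$, and its first assertion in case (c). In both cases $F$ has an independent set of size at least
$$\min(c_2,\tfrac14)\,\varepsilon^{-(r-2)/(r-1)}\,t,$$
which exceeds $t$ when $C$ is large. As $U$ contains no missing $s$-set, this set is a clique of $H$. This is a contradiction.

Thus $\sigma(\vec x)$ is a clique. On it $w'(x_i)=\theta$, so $\vec x$ is its characteristic vector. A vertex $j$ extending the clique would have $\partial_jp_H(\vec x)=0<\theta$, so the clique is maximal.

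Conversely, let $\vec x$ be the characteristic vector of a maximal clique of order $k\le t$. On the clique, the partial derivatives equal $w'(1/k)\le Mk^{1-s}$ and the Hessian is $w''(1/k)I$. Every other vertex forms a missing set with vertices of the clique, so its partial derivative is at least
$$\min(\alpha k^{1-s},\beta k^{1-r})>Mk^{1-s}.$$
By Lemma 2.1, $\vec x$ is a strict local solution. □

### 2.4 Proof of Theorem 1.4

We begin with the construction. Divide $[n]$ into eight nearly equal parts, labelled by $\mathbb F_2^3$. Let the missing pairs be those inside a part. Let the missing $4$-sets be those whose labels are distinct and sum to zero, that is, form one of the $14$ affine planes. Five distinct points of $\mathbb F_2^3$ are affinely dependent, so four of them sum to zero. Hence $\omega(H)\le4$, and
$$h_n(H)\to2-\frac18-\frac{14\cdot24}{8^4}=\frac{459}{256}.$$

For the upper bound, let $\omega(H)\le4$ and take $(\alpha,\beta,\gamma,\tau)=(2,24,1,0)$ in (1). The uniform vector has value at most $2-h_n(H)+1/n$. It therefore suffices to show that the minimum of $p_H$ is at least $53/256$.

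Let $\vec x$ be a global solution with smallest support. If a missing pair lay in the support, $p_H$ would be concave along the segment that moves weight between its two vertices. An endpoint would then be a global solution with smaller support. So there is no such pair, and the $4$-graph $G$ induced by $H^4$ on $\sigma(\vec x)$ has no complete subgraph on five vertices.

Write $P_k=\sum_ix_i^k$, and let $E_k$ be the $k$th elementary symmetric polynomial. Then
$$p_H(\vec x)=P_2+24E_4-24\lambda(G,\vec x).$$
Put $f(u)=\frac14-\frac34u+\frac72u^2-2u^3$. The next claim combines a weighted form of the counting argument of de Caen (1983) with the symmetrization of Bollobás (1976).

**Claim 2.6** *For $0\le z\le1/8$,*
$$p_H(\vec x)\ge f(z)+f'(z)(P_2-z)+P_3-2zP_2+z^2.\tag{9}$$

*Proof* For a triple $B$, let $d(B)$ be the total weight of the vertices that extend $B$ to an edge of $G$, and let $g(B)=\frac34-z-\frac13x(B)$. Let $e\in G$. A vertex outside $e$ extends at most three of the four triples of $e$, so $\sum_{B\subset e}d(B)\le x(e)+3(1-x(e))$. Consequently
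$$\sum_{B\subset e}\big(2g(B)-d(B)\big)\ge3-8z.$$
Multiply by $x_e$ and sum over $e\in G$. Since $d(2g-d)\le g^2$, we obtain
$$(3-8z)\lambda(G,\vec x)\le\sum_Bx_B\,d(B)\big(2g(B)-d(B)\big)\le\sum_Bx_Bg(B)^2 .$$
Hence
$$p_H(\vec x)\ge\Phi(\vec x):=P_2+24E_4-\frac{24}{3-8z}\sum_Bx_Bg(B)^2 .$$

Let $\Psi$ be $\Phi$ minus the right side of (9), regarded as a function on $S$. It is an affine combination of $E_2,\dots,E_5$, because $P_2=1-2E_2$, $P_3=1-3E_2+3E_3$, and
$$\sum_Bx_B\big(1-x(B)\big)=4E_4,\qquad\sum_Bx_B\big(1-x(B)\big)^2=E_4+15E_5 .$$

Take a minimizer of $\Psi$ with smallest support. When two positive coordinates vary with fixed sum, $\Psi$ has the form $a+bx_ix_j$. Minimality of the support forces $b<0$, and then $x_i=x_j$. So this minimizer is a characteristic vector. If its positive coordinates equal $u$, substitution gives
$$\Phi=f(u)-\frac{4(1-u)(1-2u)(u-z)^2}{3-8z}.$$
We also have the identity
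$$f(u)=f(z)+f'(z)(u-z)+\big(\tfrac72-4z-2u\big)(u-z)^2.\tag{10}$$
Therefore
$$\Psi=(u-z)^2\Big[\frac52-4z-2u-\frac{4(1-u)(1-2u)}{3-8z}\Big].$$
The bracket is concave in $u$, and it is nonnegative at $u=0$ and $u=1$ because $z\le1/8$. Thus $\Psi\ge0$ on $S$. □

Note that $P_3\ge P_2^2$ by the Cauchy–Schwarz inequality, and that $f(1/8)=53/256$ and $f'(1/8)=1/32$. We distinguish three cases.

*Case 1: $P_2\ge1/8$.* Claim 2.6 with $z=1/8$ gives $p_H(\vec x)\ge53/256$.

*Case 2: $P_2\le1/9$.* Take $z=P_2$. Since $f$ decreases on $[0,1/9]$,
$$p_H(\vec x)\ge f(1/9)=\frac{151}{729}>\frac{53}{256}.$$

*Case 3: $P_2=1/8-\delta$ with $0<\delta<1/72$.* Here we use the fact that $m=1/P_2$ lies strictly between $8$ and $9$. Let $\|\cdot\|$ denote the distance to the nearest integer. For all $u\ge0$,
$$\|u(2-u)\|\le\tfrac72u(1-u)^2.$$
Indeed, for $u\ge2/7$ the left side is at most $(1-u)^2$, and for $u\le2/7$ we have $2-u\le\frac72(1-u)^2$.

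Put $u_i=x_i/P_2$. Then $\sum_iu_i=\sum_iu_i^2=m$, so $\sum_iu_i(2-u_i)=m$ and
$$(m-8)(9-m)\le\|m\|\le\frac72\sum_iu_i(1-u_i)^2=\frac72\cdot\frac{P_3-P_2^2}{P_2^3}.$$
Since $P_2>1/9$ and $2/63>1/32$, it follows that
$$P_3-P_2^2\ge\tfrac27P_2\,\delta(1-72\delta)\ge\tfrac1{32}\delta-\tfrac94\delta^2 .$$
By (10), $f(P_2)\ge\frac{53}{256}-\frac1{32}\delta+\frac{11}4\delta^2$. Claim 2.6 with $z=P_2$ now gives
$$p_H(\vec x)\ge f(P_2)+P_3-P_2^2\ge\frac{53}{256}.$$
This completes the proof of Theorem 1.4. □

## 3 Remarks

For $s=2$ and $r\ge4$, Theorem 1.3 places the required penalty between constant multiples of $t^{2r-3}/\ln t$ and $t^{2r-3}$, and we have not closed this gap. In that case (6) does not sufficiently control the degrees of sets of three or more very light vertices. One would need the logarithmic gain of Lemma 2.4 under a bound on pair degrees alone. Problems of this kind were raised by Lo and Zhao (2018) and studied by Rödl, Sales and Zhao (2022).

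## References

Bollobás B (1976) On complete subgraphs of different orders. Math Proc Camb Philos Soc 79:19–24

Chang Y, Peng Y, Yao Y (2016) Connection between a class of polynomial optimization problems and maximum cliques of non-uniform hypergraphs. J Comb Optim, doi:10.1007/s10878-014-9798-x

Chen P, Peng Y (2018) Connection between polynomial optimization and maximum cliques of non-uniform hypergraphs. Order, doi:10.1007/s11083-017-9434-3

de Caen D (1983) Extension of a theorem of Moon and Moser on complete subgraphs. Ars Combin 16:5–10

Duke RA, Lefmann H, Rödl V (1995) On uncrowded hypergraphs. Random Struct Algorithms 6:209–212

Grable DA, Phelps KT, Rödl V (1995) The minimum independence number for designs. Combinatorica 15:175–185

Johnston JT, Lu L (2014) Turán problems on non-uniform hypergraphs. Electron J Combin 21(4):P4.22

Lee SJ, Lefmann H (2016) The independence number of non-uniform uncrowded hypergraphs and an anti-Ramsey type result. arXiv:1602.03569

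Lo A, Zhao Y (2018) Codegree Turán density of complete $r$-uniform hypergraphs. SIAM J Discrete Math 32:1154–1158

Luenberger DG (1984) Linear and nonlinear programming. Addison-Wesley, Reading

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. Can J Math 17:533–540

Phelps KT, Rödl V (1986) Steiner triple systems with minimum independence number. Ars Combin 21:167–172

Rödl V, Sales M, Zhao Y (2022) Independence number of hypergraphs under degree conditions. arXiv:2205.02877

Rota Bulò S, Pelillo M (2009) A generalization of the Motzkin–Straus theorem to hypergraphs. Optim Lett 3:287–295
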